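# Linear convergence of parallel splitting for latent variable graphical model selection: almost sure, but not universal and not always fast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu's parallel splitting augmented Lagrange method has a proven $O(1/t)$ rate, yet it appears to converge linearly on latent variable Gaussian graphical model selection. We examine how far this observation is a theorem. With $n$ variables and at least $n$ Gaussian samples, convergence is linear with probability one. It is not linear for every positive definite input, even at the size and penalties of Xu's experiment. Our main result is that random data do not make the method fast. For infinitely many $n$ we construct an almost isotropic Gaussian model with the following property: for suitable penalties and polynomially many samples, with high probability, $\exp(\Omega(\sqrt n))$ iterations are needed to come within $n^{-3}$ of the solution set. The bound applies to every method whose $k$-th iterate is $\mathrm{poly}(k,n)$-Lipschitz in the data. Its proof embeds a Klee–Minty cube in the problem by means of equiangular lines. In contrast, with at least $n+2$ samples and a small random perturbation of the trace penalty, the linear rate is polynomially bounded with high probability.

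**Keywords:** augmented Lagrange method, operator splitting, linear convergence, graphical model selection, smoothed analysis

## 1 Introduction

The latent variable Gaussian graphical model selection problem (LVGGMS) of Chandrasekaran, Parrilo and Willsky [3] is a standard test for multi-block splitting methods [12, 19]. In the form used by Xu [19], it is

$$\min\{\langle C,X\rangle-\log\det X+\nu\|Y\|_1+\mu\operatorname{tr}Z \mid X-Y+Z=0,\ Z\succeq0\}.\tag{1.1}$$

All matrices are symmetric of order $n$, $C\succeq0$, $\nu,\mu>0$, and $\|Y\|_1=\sum_{i,j}|Y_{ij}|$. We write $C\sim W(\Sigma,N)$ if $C=\frac1N\sum_{i=1}^N z_iz_i^T$ with independent $z_i\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$.

Xu proves a worst-case $O(1/t)$ rate for a parallel splitting method, PSALMM. On (1.1), with a sampled $C$, $n=100$, $\nu=0.005$ and $\mu=0.05$, Xu observes a linear rate instead. We ask whether convergence on (1.1) is always linear, and whether the randomness of $C$ makes it fast.

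### 1.1 A brief review of linear convergence under regularity conditions

Splitting methods converge linearly when the optimality system satisfies an error bound [9]. For semidefinite and nuclear norm problems, such bounds follow from strict complementarity together with growth conditions [4, 5, 20]. They can fail otherwise [5, 20]. Sturm [15] showed that general linear matrix inequalities can have exponentially small error bound exponents, and Tanigawa [16] studied the underlying degeneracy in matrix completion.

These counterexamples rely on a free choice of constraints or linear maps. In (1.1) the constraints are fixed, the smooth term is strictly convex, and the only data are $C$ and two scalars.

### 1.2 A brief review of results for random data

Generic linear perturbations make convex minimizers nondegenerate [6], but this gives no rate. Quantitative results are known for polyhedral problems. The exponential examples for the simplex method [10] and the lasso path [13] disappear when the data matrix is perturbed [11, 14]. Restarted primal-dual splitting is polynomial with high probability on certain random linear programs [18]. Since $C$ is noisy in every direction, one might expect the same for (1.1).

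### 1.3 Contributions and outline of the paper

We prove four statements.

1. For any $\Sigma\succ0$ and $N\ge n$, PSALMM converges linearly almost surely (Theorem 4.1).
2. If $N\ge n+2$ and the trace penalty is randomly perturbed at scale $\sigma$, the number of iterations per digit is, with high probability, polynomial in $n$, $N$, $1/\sigma$ and the scales of the data (Theorem 4.2).
3. If $\mu=10\nu$ or $\mu\ge15\nu$, and $n\ge6\mu/\nu+12$, then for some $C\succ0$ convergence is not linear from an open set of starting points (Theorem 5.1).
4. For infinitely many $n$ there is a covariance $\Sigma\approx I$ on which, with $\nu\le n^{-5}$, a suitable ratio $\mu/\nu=\Theta(\sqrt n)$ and polynomial $N\ge n^8$, PSALMM needs $\exp(\Omega(\sqrt n))$ iterations with high probability to come within $n^{-3}$ of the solution set (Theorem 5.2).

The first statement mostly assembles known tools. The second uses an isolation argument in the spirit of [2]. The fourth is the main result. It turns instability of the solution into a lower bound for stable algorithms, a principle familiar from random optimization [8].

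Sec. 2 collects preliminaries and Sec. 3 recalls the algorithm. Sec. 4 proves the upper bounds and Sec. 5 the lower bounds.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\mathcal N_K$ for the normal cone of a convex set $K$.

### 2.1 Optimal condition of (1.1)

For $v=(X,Y,Z,\Lambda)$ with $X\succ0$ and $Z\succeq0$, define the monotone operator

$$T(v)=\big(C-X^{-1}-\Lambda,\ \ \nu\partial\|Y\|_1+\Lambda,\ \ \mu I+\mathcal N_{\mathbb S^n_+}(Z)-\Lambda,\ \ X-Y+Z\big).$$

The primal-dual solution set is $\mathcal V^*=T^{-1}(0)$. Put

$$\mathcal B=\{B:|B_{ij}|\le\nu\},\qquad K=\{B\in\mathcal B:\mu I+B\succeq0\},\qquad \mathcal F(B)=\{Z\succeq0:(\mu I+B)Z=0\}.$$

Since $0\in\operatorname{int}K$, we have $\mathcal N_K(B)=\mathcal N_{\mathcal B}(B)-\mathcal F(B)$. With $B=-\Lambda$, the condition $v\in\mathcal V^*$ becomes

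$$B\in K,\qquad Y\in\mathcal N_{\mathcal B}(B),\qquad Z\in\mathcal F(B),\qquad X=Y-Z=(C+B)^{-1}\succ0.\tag{2.1}$$

**Lemma 2.1** *The set $\mathcal V^*$ is nonempty. All its points have the same components $X^*$ and $B^*=-\Lambda^*$, and satisfy $\|X^*\|,\|Y\|,\|Z\|\le n/\nu$ and $\|\Lambda^*\|\le n\nu$. The same holds if $\mu\operatorname{tr}Z$ is replaced by $\langle P,Z\rangle$ with $P\succ0$.*

**Proof** System (2.1) is the optimality condition for maximizing the strictly concave function $\log\det(C+B)$ over the compact set $K$, which contains $\nu I$. This gives existence and the uniqueness of $(X^*,B^*)$. The bounds follow from $n=\langle X,C+B\rangle=\langle C,X\rangle+\nu\|Y\|_1+\mu\operatorname{tr}Z$ and $0\preceq X,Z\preceq Y$. The proof for $P$ is identical. □

### 2.2 The multiplier as a system of lines

In (2.1) we have $Y_{ii}>0$, so $B_{ii}=\nu$. Set

$$\alpha=\frac{\nu}{\mu+\nu},\qquad G=\frac{\mu I+B}{\mu+\nu}.$$

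Then (2.1) is equivalent to $X=Y-Z=(C+B)^{-1}\succ0$ together with

$$G\succeq0,\quad G_{ii}=1,\quad Z\succeq0,\quad GZ=0,\quad |G_{ij}|\le\alpha\ \text{ and }\ Y_{ij}G_{ij}=\alpha|Y_{ij}|\ \ (i\ne j).\tag{2.2}$$

Thus $G$ is the Gram matrix of $n$ lines with mutual angles at least $\arccos\alpha$. Off its diagonal, $Y$ is supported on the pairs that attain this angle.

### 2.3 Three known results

* **(R1)** [6] Let $f$ be a proper convex function on a Euclidean space. For almost every $z$, any minimizer $x$ of $f-\langle z,\cdot\rangle$ satisfies $z\in\operatorname{ri}\partial f(x)$.
* **(R2)** [1] Let $\mathcal P$ be a polyhedron and $\mathcal F$ a closed convex set with $\mathcal P\cap\operatorname{ri}\mathcal F\ne\emptyset$. On every bounded set, $\operatorname{dist}(\cdot,\mathcal P\cap\mathcal F)$ is at most a constant times $\operatorname{dist}(\cdot,\mathcal P)+\operatorname{dist}(\cdot,\mathcal F)$.
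* **(R3)** (Hardy–Littlewood maximal inequality.) Let $\psi:\mathbb R\to[-R,R]$ be nondecreasing. The set of $s$ such that $|\psi(s+h)-\psi(s)|>A|h|$ for some $h$ has measure at most $4R/A$.

## 3 Algorithm

Fix $\beta>0$, $\tau>-1/4$ and a step size $\gamma\in(0,1)$. Let $\mathcal L_\beta$ be the objective of (1.1) plus $-\langle\Lambda,X-Y+Z\rangle+\frac\beta2\|X-Y+Z\|^2$. With $a=(1+\tau)\beta$, set

$$Q=\begin{pmatrix}aI&0&0&0\\0&aI&0&0\\0&0&aI&0\\-I&I&-I&\beta^{-1}I\end{pmatrix},\qquad D=Q+Q^T\succ0,\qquad H=QD^{-1}Q^T.$$

**Algorithm 1** (PSALMM [19])

1. *Prediction.* In parallel, obtain each of $\tilde X^k,\tilde Y^k,\tilde Z^k$ by minimizing $\mathcal L_\beta$ over that block, with the others fixed at $v^k$ and with the added term $\frac{\tau\beta}2\|\cdot-\text{current value}\|^2$. Set $\tilde\Lambda^k=\Lambda^k-\beta(X^k-Y^k+Z^k)$.
2. *Correction.* Set $v^{k+1}=\Phi(v^k):=v^k-\gamma Q^{-T}D(v^k-\tilde v^k)$.

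The optimality conditions of the prediction step [19, Lemma 2.2] state that

$$u^k:=Q(v^k-\tilde v^k)\in T(\tilde v^k).\tag{3.1}$$

In Secs. 3 and 4, $c$ denotes positive constants that depend only on $(\beta,\tau,\gamma)$.

**Lemma 3.1** *The following hold.*

*(a) $\|\Phi v-\Phi v'\|_H^2\le\|v-v'\|_H^2-\frac{1-\gamma}{\gamma}\|(v-\Phi v)-(v'-\Phi v')\|_H^2$. In particular, $v^k$ converges to some $v^\infty\in\mathcal V^*$.*

*(b) $\|\tilde v^k\|+\|u^k\|\le c(\|v^0\|+\|v^*\|)$ for every $v^*\in\mathcal V^*$.*

*(c) If $u\in T(v^0)$, then $\|v^k-v^0\|\le ck\|u\|$.*

*(d) For fixed $v^0$, the iterate $v^k$ is a $ck$-Lipschitz function of $C$.*

**Proof** Let $e=(v-\tilde v)-(v'-\tilde v')$. By (3.1) and monotonicity, $\langle v-v',Qe\rangle\ge\frac12\|e\|_D^2$. The matrix $M=Q^{-T}D$ satisfies $HM=Q$ and $M^THM=D$. Expanding $\|v-v'-\gamma Me\|_H^2$ gives the inequality in (a). So $\Phi$ is averaged with fixed point set $\mathcal V^*$, which gives convergence and (b).

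Next, $\tilde v=(Q+T)^{-1}Qv$, and $(Q+T)^{-1}$ is $c$-Lipschitz because $D\succ0$. If $u\in T(v^0)$, then $v^0=(Q+T)^{-1}(Qv^0+u)$, so $\|v^1-v^0\|\le c\|u\|$. Since $C$ enters $T$ additively, $\Phi v$ is $c$-Lipschitz in $C$. Now (c) and (d) follow from nonexpansiveness in the $H$-norm. □

**Lemma 3.2** *Suppose $\operatorname{dist}(\tilde v^k,\mathcal V^*)\le\kappa\|u^k\|$ for all $k$, where $\kappa\ge1$. Then*

$$\|v^k-v^\infty\|_H\le2(1-c/\kappa^2)^k\operatorname{dist}_H(v^0,\mathcal V^*).$$

**Proof** The assumption gives $\operatorname{dist}_H(v^k,\mathcal V^*)\le c\kappa\|v^k-v^{k+1}\|_H$. Apply Lemma 3.1(a) with $v'$ the solution nearest to $v^k$. It shows that $\operatorname{dist}_H(v^k,\mathcal V^*)$ contracts by the factor $1-c/\kappa^2$. It also gives $\|v^\infty-v'\|_H\le\|v^k-v'\|_H$, and the claim follows. □

## 4 Convergence

### 4.1 Almost sure linear convergence

**Lemma 4.1** *Suppose $X^*\in\operatorname{ri}\mathcal N_K(B^*)$. For every $R$ there is $\kappa$ such that $\operatorname{dist}(v,\mathcal V^*)\le\kappa\|u\|$ whenever $u\in T(v)$ and $\|v\|,\|u\|\le R$.*

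**Proof** Implied constants here may depend on $R$ and the instance. Write $u=(u_1,\dots,u_4)$ and set

$$\Delta=\operatorname{dist}(v,\mathcal V^*),\qquad e=\|X-X^*\|+\|\Lambda-\Lambda^*\|+\|u\|.$$

Monotonicity at the nearest solution gives

$$\|u\|\Delta\ge\langle (X^*)^{-1}-X^{-1},X-X^*\rangle\ge\frac{\|X-X^*\|^2}{\|X\|_2\|X^*\|_2}.$$

The matrix $X^{-1}=C-\Lambda-u_1$ is bounded, so $\|\Lambda-\Lambda^*\|=O(\|X-X^*\|+\|u\|)$. Hence

$$e=O\big(\sqrt{\|u\|\Delta}+\|u\|\big).\tag{4.1}$$

The optimal matrices $Z$ form the set $\mathcal P\cap\mathcal F(B^*)$, where $\mathcal P=\mathcal N_{\mathcal B}(B^*)-X^*$. We bound the distance of $Z$ to each of these two sets.

Since $(\mu I-\Lambda-u_3)Z=0$, we have $\|(\mu I+B^*)Z\|=O(e)$. Compressing $Z$ to $\ker(\mu I+B^*)$ shows that $\operatorname{dist}(Z,\mathcal F(B^*))=O(e)$.

Next, $B'=u_2-\Lambda$ lies in $\nu\partial\|Y\|_1$. An entry $Y_{ij}$ violates the condition $Y\in\mathcal N_{\mathcal B}(B^*)$ only if $B'_{ij}=\nu\operatorname{sign}Y_{ij}\ne B^*_{ij}$. In that case $|B'_{ij}-B^*_{ij}|$ exceeds a fixed positive number. Setting these entries to zero therefore changes $Y$ by $O(e)$. As $Z=Y-X+u_4$, we get $\operatorname{dist}(Z,\mathcal P)=O(e)$.

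By assumption, $X^*\in\operatorname{ri}\mathcal N_{\mathcal B}(B^*)-\operatorname{ri}\mathcal F(B^*)$. Thus (R2) applies and yields $\Delta=O(e)$. Together with (4.1), this gives $\Delta=O(\|u\|)$. □

**Theorem 4.1** *Fix $n,\nu,\mu$. For every $C\succeq0$ outside a Lebesgue null set, PSALMM converges linearly from every starting point, with a rate that is uniform on bounded sets of starting points. In particular, this holds almost surely if $C\sim W(\Sigma,N)$ with $N\ge n$.*

**Proof** Let $z=B^*+X^*$, so that $B^*$ is the projection $\Pi_Kz$. Apply (R1) to $\frac12\|\cdot\|^2$ plus the indicator function of $K$. It shows that $X^*\in\operatorname{ri}\mathcal N_K(B^*)$ unless $z$ lies in a fixed null set.

Now $C=(z-\Pi_Kz)^{-1}-\Pi_Kz$. This map is locally Lipschitz on the open set where $z-\Pi_Kz\succ0$, so it maps null sets to null sets. Lemmas 4.1, 3.1(b) and 3.2 finish the first claim. For $N\ge n$, the law $W(\Sigma,N)$ has a density. □

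### 4.2 A polynomial rate under a perturbed penalty

**Lemma 4.2** *Let $F_0$ be a closed proper convex function on $\mathbb R^m$ whose domain lies in the ball of radius $R$. Let $\xi$ have a density $f$ such that $\int_{e_i^\perp}\sup_s f(\xi'+se_i)\,d\xi'\le\varrho$ for every coordinate vector $e_i$. Then, with probability at least $1-\delta$, the function $F=F_0+\langle\xi,\cdot\rangle$ has a minimizer $x^*$ with*

$$F(x)-F(x^*)\ge\frac{\delta}{8m^2R\varrho}\|x-x^*\|^2\quad\text{for all }x.$$

**Proof** The function $\varphi(\xi)=-\min F$ is convex and $R$-Lipschitz. It is almost surely differentiable at $\xi$, with gradient $-x^*$. Put $A=4mR\varrho/\delta$ and apply (R3) to the derivative of $\varphi$ along each coordinate line. With probability at least $1-\delta$, the convex function

$$\omega(h)=\varphi(\xi+h)-\varphi(\xi)+\langle x^*,h\rangle$$

satisfies $\omega(se_i)\le As^2/2$ for all $s$ and $i$.

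Every $h$ is a convex combination of the points $\pm\|h\|_1e_i$, so $\omega(h)\le Am\|h\|^2/2$. By the definition of $\varphi$, we also have $F(x)-F(x^*)\ge-\langle h,x-x^*\rangle-\omega(h)$. Take $h=-(x-x^*)/(Am)$. □

**Theorem 4.2** *Let $C\sim W(\Sigma,N)$ with $N\ge n+2$, let $v^0$ be deterministic, and let $0<\sigma\le\mu/(2n)$ and $0<\delta<1$. Replace $\mu\operatorname{tr}Z$ in (1.1) by $\langle P,Z\rangle$, where the coordinates of $P-\mu I$ in an orthonormal basis are uniform on $[-\sigma,\sigma]$, independently of each other and of $C$. With probability at least $1-\delta$, PSALMM applied to this problem satisfies*

$$\|v^k-v^\infty\|_H\le2(1-c/\kappa^2)^k\|v^0-v^\infty\|_H\quad\text{for all }k,$$

*where*

$$\kappa=\delta^{-1}n^4\big(1+\sigma^{-1}+N\operatorname{tr}\Sigma^{-1}\big)\big(1+\|C\|+\|v^0\|+n/\nu+n\nu\big)^5.$$

**Proof** We have $\|P-\mu I\|\le n\sigma$, so $P\succ0$. By Lemmas 2.1 and 3.1(b), all solutions and all $\tilde v^k,u^k$ have norm at most $R/2$, for some $R=c(1+\|v^0\|+n/\nu+n\nu)\ge1$.

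Apply Lemma 4.2 with $x=(X,Z)$, $\xi=(C,P)$, $m=n(n+1)$ and

$$F_0(X,Z)=-\log\det X+\nu\|X+Z\|_1\quad\text{on }\{Z\succeq0,\ \|x\|\le R\}.$$

To bound $\varrho$, note that the density $f_C$ of $C$ is continuous and proportional to $(\det C)^{(N-n-1)/2}e^{-N\langle\Sigma^{-1},C\rangle/2}$ on $C\succeq0$. Also, $\mathbb E\,C^{-1}=N\Sigma^{-1}/(N-n-1)$. Hence $\int|\partial_ef_C|\le N\operatorname{tr}\Sigma^{-1}$ for every unit direction $e$. The supremum of $f_C$ on a line is at most its variation on that line, so we may take $\varrho=1+\sigma^{-1}+N\operatorname{tr}\Sigma^{-1}$.

Work on the event of Lemma 4.2. Write $\tilde v^k=(X,Y,Z,\Lambda)$ and $u=u^k$. The number $L=\|C\|+R$ bounds both $\|X^{-1}\|$ and $\|(X^*)^{-1}\|$. If $\|u\|>1/(2L)$, then $\|\tilde v^k-v^*\|\le R\le2L^2\|u\|$.

Otherwise $X'=Y-Z=X-u_4$ is positive definite, with $\|X'^{-1}\|_2\le2L$. The pair

$$(u_1+u_2+X^{-1}-X'^{-1},\ u_2+u_3)$$

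is a subgradient of $F$ at $(X',Z)$, and its norm is at most $cL^2\|u\|$. Quadratic growth gives $\|(X',Z)-x^*\|\le c\,\delta^{-1}n^4\varrho L^3\|u\|$. Recovering $\Lambda=C-X^{-1}-u_1$ costs another factor $L^2$.

In both cases $\|\tilde v^k-v^*\|\le c\kappa\|u^k\|$, and Lemma 3.2 applies. □

By Lemma 2.1, the perturbed solution is feasible for (1.1) and suboptimal by at most $2n^2\sigma/\nu$. Its components $Y$ and $Z$ need not be close to those of an exact solution.

## 5 Lower bounds

### 5.1 A family of sign matrices

We divide indices into blocks of size $p$. A vector $\omega\otimes\mathbf 1$, with $\mathbf 1\in\mathbb R^p$, is called *block-constant*. The following construction is modelled on Steiner equiangular frames [7].

**Lemma 5.1** *Let $p=p'q$, where $p'$ and $q$ are powers of two, and let $\Gamma$ be a graph of maximum degree less than $p'$. There is a symmetric block matrix $R_\Gamma$ with $\|R_\Gamma\|_2\le p/\sqrt q$ such that the blocks on edges of $\Gamma$ have entries $\pm1$ and zero row and column sums, and all other blocks vanish.*

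**Proof** For each vertex $j$, assign to its neighbours $j'$ distinct nonconstant columns $h_{jj'}$ of the Sylvester–Hadamard matrix of order $p'$. Let $R$ have the block $h_{jj'}h_{j'j}^T$ on each edge $(j,j')$. By orthogonality, $R^2$ is block diagonal with blocks $p'\sum_{j'}h_{jj'}h_{jj'}^T$, so $\|R\|_2\le p'$. Let $R_\Gamma$ be the Kronecker product of $R$ with the symmetric Sylvester–Hadamard matrix of order $q$. □

### 5.2 Linear convergence can fail

**Theorem 5.1** *Let $\mu=10\nu$ or $\mu\ge15\nu$, let $d\ge1$ be an integer, and let $n\ge(5d-2)(2\mu/\nu+4)$. There is $C\succ0$ such that $\mathcal V^*=\{v^*\}$ and the following hold for all admissible $(\beta,\tau,\gamma)$.*

*(a) For some $c'>0$ and all large $k$, $\ \sup_{\|v^0-v^*\|\le1}\|v^k-v^*\|\ge c'k^{-1/(2^d-1)}$.*

*(b) On a nonempty open set of starting points, $\|v^k-v^*\|^{1/k}\to1$.*

The case $d=1$ covers the parameters $n=100$, $\nu=0.005$, $\mu=0.05$ of [19].

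**Proof** *Step 1: a completion problem.* We use repeated square roots, as in [15]. Take orthonormal vectors $b_j,c_j,c_j'$ for $1\le j\le d$. For $\epsilon\in[0,1]$ put $\epsilon_j=\epsilon^{2^{1-j}}$, and define

$$a_j=(1-\epsilon_j)b_j+\epsilon_{j+1}c_j+\sqrt{\epsilon_j-\epsilon_j^2}\;c_j',\qquad f_j=a_j+a_{j+1},\qquad g_j=c_j+b_{j+1},$$

the last two for $j<d$. The $a_j$ are orthonormal. Let $S(\epsilon)$ be the Gram matrix of the $5d-2$ vectors $a_j,b_j,c_j,f_j,g_j$.

Say that $a_j,b_j,c_j$ involve the index $j$, and that $f_j,g_j$ involve $j$ and $j+1$. Let $\Gamma$ join a vector of type $a$ or $f$ to one of type $b$, $c$ or $g$ whenever they involve a common index, except for the pairs $(f_j,g_j)$ and $(a_1,b_1)$. Its degrees are at most $6$. Outside the edges of $\Gamma$, the entries of $S(\epsilon)$ do not depend on $\epsilon$, except for $\langle a_1,b_1\rangle=1-\epsilon$.

The matrix $S(0)$ is the only positive semidefinite matrix that agrees with $S(0)$ outside the edges. Indeed, in any Gram representation these entries force

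$$f_j=a_j+a_{j+1},\qquad g_j=c_j+b_{j+1},\qquad a_1=b_1,\qquad\langle a_j,c_j\rangle+\langle a_{j+1},b_{j+1}\rangle=1.$$

By induction, $a_j=b_j$ for all $j$.

*Step 2: the instance.* Let $q$ be the least power of two with $8q-1>1/\alpha$, and let $p=8q$. Then $p\le2\mu/\nu+4$, and

$$\frac{p-1}{\sqrt q}<\frac1\alpha<p-1.\tag{5.1}$$

For the left inequality, the cases are $q=2$ with $1/\alpha=11$, $q=4$ with $1/\alpha\ge16$, and $q\ge8$ with $1/\alpha\ge4q-1$. Define

$$G=I\otimes\frac{pI-\mathbf 1\mathbf 1^T}{p-1}+\alpha R_\Gamma.$$

Extend $G$ to order $n$ by an identity block, and extend $R_\Gamma$ and $S(\epsilon)\otimes\mathbf 1\mathbf 1^T$ by zeros. By (5.1), $G\succeq0$ and its kernel consists of the block-constant vectors. Off the diagonal, $|G_{ij}|\le\alpha$, with equality exactly on the edge blocks.

Set $Z^*=\theta S(0)\otimes\mathbf 1\mathbf 1^T$, $Y^*=\theta(AI+R_\Gamma)$, $X^*=Y^*-Z^*$ and $B^*=(\mu+\nu)G-\mu I$. Choose $A$ so large that $X^*\succ0$. Then choose $\theta>0$ so small that $C:=(X^*)^{-1}-B^*\succ0$. Condition (2.2) holds, so this defines a solution $v^*$.

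By (2.2), every solution has $Z=\theta S\otimes\mathbf 1\mathbf 1^T$ with $S\succeq0$. It also has $Z_{ij}=-X^*_{ij}=Z^*_{ij}$ whenever $i\ne j$ and $(i,j)$ is outside the edge blocks. Step 1 gives $S=S(0)$, so $v^*$ is unique.

*Step 3: proof of (a).* Keep $X^*$ and $\Lambda^*$. Let $Z_\epsilon=\theta S(\epsilon)\otimes\mathbf 1\mathbf 1^T$, and obtain $Y_\epsilon$ by adding to $Y^*$ the edge blocks of $Z_\epsilon-Z^*$. For small $\epsilon$ the signs of $Y^*$ are preserved. The resulting point $v_\epsilon$ then violates only the linear constraint, and only by $O(\epsilon)$.

Moreover $v_\epsilon\to v^*$, while the entry $\langle a_d,c_d\rangle$ gives $\|v_\epsilon-v^*\|\ge\theta\epsilon^{2^{-d}}$. Starting from $v^0=v_\epsilon$, Lemma 3.1(c) yields

$$\|v^k-v^*\|\ge\theta\epsilon^{2^{-d}}-O(k\epsilon).$$

Take $\epsilon$ to be a small multiple of $k^{-2^d/(2^d-1)}$.

*Step 4: proof of (b).* Move $v^*$ to the origin and use the $H$-inner product. The map $\Phi$ is semialgebraic and Lipschitz. Hence $\Psi(v)=\lim_{s\downarrow0}\Phi(sv)/s$ exists, uniformly on the unit sphere, and $\Phi^kv=\Psi^kv+o(\|v\|)$ for each fixed $k$.

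The map $\Psi$ is positively homogeneous and satisfies the inequality of Lemma 3.1(a). So $\Psi^kv$ converges to a point of the cone $\mathcal K=\operatorname{Fix}\Psi$, uniformly on the sphere by equicontinuity. By Step 3, any limit point of $v_\epsilon/\|v_\epsilon\|$ belongs to $\mathcal K$, so $\mathcal K\neq\{0\}$.

Let $\psi(v)=\max\{\langle v,f\rangle:f\in\mathcal K,\ \|f\|=1\}$. Letting $s\to\infty$ in $\|\Psi v-sf\|\le\|v-sf\|$ shows that $\psi(\Psi v)\ge\psi(v)$. Also $\psi=\|\cdot\|$ on $\mathcal K$. Hence there is $k_0$ such that, for all $k\ge k_0$ and all $v$ in $\mathcal C=\{v\ne0:\psi(v)>\|v\|/2\}$,

$$\|\Psi^kv\|\ge\tfrac12\|v\|,\qquad\psi(\Psi^kv)\ge\tfrac34\|\Psi^kv\|.$$

For each $k\ge k_0$ there is therefore $\rho_k>0$ such that $v\in\mathcal C$ and $\|v\|<\rho_k$ imply $\Phi^kv\in\mathcal C$ and $\|\Phi^kv\|\ge\|v\|/3$.

An orbit that starts in $\mathcal C$ with norm below $\rho_{k_0}$ returns to $\mathcal C$ every $k_0$ steps and tends to zero. For any $k\ge k_0$, it eventually lies in $\mathcal C$ with norm below $\rho_k$. From then on it loses at most a factor $3$ every $k$ steps. Since $k$ is arbitrary, (b) follows. □

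### 5.3 Sampled data can require exponentially many iterations

By Theorem 4.1, sampling noise destroys the preceding example. We now build one that survives it. All off-diagonal entries of $G$ outside one row and column will be held at $\pm\alpha$, where small changes in $C$ cannot move them. The remaining row will range over a Klee–Minty cube.

In this subsection all implied constants are absolute. Let $p=4^\ell$ be sufficiently large, and set

$$d=p/128,\qquad J=4d+\ell\le p/16,\qquad n=1+Jp,\qquad\mu=(p-2)\nu.$$

Then $\alpha=1/(p-1)$ and $p^2/32\le n\le p^2$.

For $x=(h_1,\dots,h_{2d+\ell},y_1,\dots,y_d)$, with $y_0=0$, define an integer matrix $E$ with $J$ rows by

$$\begin{aligned}(Ex)_{j,\pm}&=2h_j-3y_{j-1}\pm2y_j&&(1\le j\le d),\\(Ex)_{j,0}&=4h_j-h_{j+1}&&(1\le j<2d+\ell),\\(Ex)_*&=h_{2d}.\end{aligned}$$

The matrix $E$ is injective, and its absolute row and column sums are bounded.

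**Lemma 5.2** *There is a symmetric matrix $G_0$ of order $Jp$, with unit diagonal and all other entries $\pm\alpha$, such that*

$$G_0(\omega\otimes\mathbf 1)=2\alpha(EE^T\omega)\otimes\mathbf 1\quad\text{for all }\omega,$$

*and $G_0\succeq\frac14I$ on the orthogonal complement $\mathcal U$ of the block-constant vectors.*

**Proof** Take $\Gamma$ complete on $J$ vertices and $q=4$. The matrix $I\otimes(pI-\mathbf 1\mathbf 1^T)+R_\Gamma$ has diagonal $p-1$ and other entries $\pm1$. Its blocks have zero row and column sums, and its eigenvalues on $\mathcal U$ are at least $p/2$.

In an off-diagonal block, the entries of either sign form a regular bipartite graph. In a diagonal block, the entries $-1$ form a complete graph of even order. All these graphs decompose into perfect matchings. In block $(r,r')$, flip signs symmetrically along $|(EE^T)_{rr'}|$ disjoint matchings, so that all its row and column sums become $2(EE^T)_{rr'}$. This changes the matrix by $O(1)$ in spectral norm. Multiply the result by $\alpha$. □

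Let $i(r)$ be the first index of block $r$. Fix $\chi\in\{\pm1\}^{Jp}$ with zero block sums and $\chi_{i(r)}=-1$. Give the additional coordinate the index $0$, and put

$$g(x)=\alpha\Big(\chi+\sum_r(Ex)_re_{i(r)}\Big),\qquad G(x)=\begin{pmatrix}1&g(x)^T\\g(x)&G_0\end{pmatrix},\qquad B(x)=(\mu+\nu)G(x)-\mu I.$$

The block-constant part of $g$ is $(\alpha/p)(Ex)\otimes\mathbf 1$, so $g\in\operatorname{range}G_0$. Let $g^\perp$ be its part in $\mathcal U$. Let $w\in\mathcal U$ solve $G_0w=g^\perp$, and set $\bar w_r=w_{i(r)}$. By the Schur complement, $G(x)\succeq0$ if and only if

$$\varphi(x):=g^TG_0^\dagger g=\langle g^\perp,w\rangle+\frac{\alpha\|x\|^2}{2p}\le1.$$

The convex quadratic $\varphi$ has gradient $2\alpha F(x)$, where $F(x)=x/(2p)+E^T\bar w$. Define

$$\mathcal D=\{x:Ex\ge0,\ (Ex)_{j,0}=0\text{ for all }j,\ \varphi(x)\le1\}.$$

Let $\bar x$ have $h_j=4^{j-2d}$ and $y=0$, so that $p^2\le\|\bar x\|^2\le\frac{16}{15}p^2$.

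**Lemma 5.3** *Every $x\in\mathcal D$ has the form $s\bar x+(0,y)$ with $0\le s<\sqrt2$ and $|y_j|\le2h_j$. Moreover,*

$$Ex=se_*+O(4^{-d}),\qquad B(x)\in K,\qquad\langle g^\perp,w\rangle\le\tfrac13,\qquad\|w\|+\|F(x)\|=O(1).$$

*There is $x^\circ=s^\circ\bar x\in\mathcal D$ with $\varphi(x^\circ)=1$. Whenever $x\in\mathcal D$ and $\varphi(x)=1$,*

$$s\ge1,\qquad\langle F(x),x\rangle=\Theta(p),\qquad|s-s^\circ|+\|F(x)-F(x^\circ)\|=O(4^{-d}).$$

**Proof** The equality constraints give the form of $x$, and $\|x\|^2\le2p(p-1)$ gives $s<\sqrt2$. From $|y_j|\le h_j+\frac32|y_{j-1}|$ we get $|y_j|\le2h_j$ by induction. Thus $\|y\|=O(4^{-d})$, which proves the estimate for $Ex$.

Hence $0\le Ex<2$, so $|g_i|\le\alpha$ and $B(x)\in K$. Also $\|g\|^2\le Jp\alpha^2\le1/12$. With Lemma 5.2 this gives the other two bounds.

If $\varphi(x)=1$, then $\frac23(p-1)\le\|x\|^2/(2p)\le p$. This yields $s\ge1$ and $\langle F(x),x\rangle=\Theta(p)$.

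The convex function $s\mapsto\varphi(s\bar x)$ is at most $1/3$ at $s=0$, and it equals $1$ at a unique $s^\circ\in(0,\sqrt2)$. By convexity, $|\varphi(s\bar x)-1|\ge\frac23|s-s^\circ|/s^\circ$ for all $s\ge0$. Since $\varphi(s\bar x)=\varphi(x)+O(4^{-d})$, we obtain $|s-s^\circ|=O(4^{-d})$. The estimate for $F$ follows from its definition. □

We now define the Gaussian model. Let $\eta=p^{-5}$. Let $X^\circ$ be symmetric with unit diagonal and

$$X^\circ_{0,i(j,\pm)}=\pm\eta/2,\qquad X^\circ_{0,i(j,0)}=-3\eta,\qquad X^\circ_{0,i(*)}=\eta.$$

Each remaining off-diagonal entry is $p^{-3}$ times the sign of the corresponding entry of $G(0)$. Then $\|X^\circ-I\|_2\le1/p$. Set $\Sigma=(X^\circ)^{-1}$.

The next lemma shows that, for every input near $\Sigma$, the solution encodes an orbit of an expanding tent map.

**Lemma 5.4** *Let $\nu\le p^{-8}$ and $\|C-\Sigma\|_2\le p^{-6}$. The numbers $t_j=Y_{0,i(j,-)}-Y_{0,i(j,+)}$, $1\le j\le d$, are the same for all solutions of (1.1). With $t_{d+1}=0$, they satisfy*

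$$t_j=\tfrac32|t_{j+1}|-c_j,\qquad0.9\eta\le c_j\le1.1\eta,\qquad|t_j|\le1.1\eta.\tag{5.2}$$

*Let $\hat\xi_r$ be the $(0,i(r))$ entry of $(C+B(x^\circ))^{-1}$. There are numbers $\kappa_j=O(1/p)$, independent of $C$, such that*

$$c_j=\hat c_j+O(4^{-d}),\qquad\hat c_j:=\hat\xi_{j,+}-\hat\xi_{j,-}-\tfrac32(\hat\xi_{j+1,+}+\hat\xi_{j+1,-})+\kappa_j\hat\xi_*.\tag{5.3}$$

*Terms with index $(d+1,\pm)$ are read as zero.*

**Proof** *Step 1: a restricted dual problem.* Let $x$ maximize $\log\det(C+B(x))$ over the compact convex set $\mathcal D$. Put $X=(C+B(x))^{-1}$ and $\xi_r=X_{0,i(r)}$. Since $\|B(x)\|_2\le n\nu\le p^{-6}$, we have $\|X-X^\circ\|_2=O(\eta/p)$.

The objective has gradient $2\nu E^T\xi$, and the only nonlinear constraint is strict at $0\in\mathcal D$. So there are multipliers $m\in\mathbb R^J$ and $\zeta\ge0$ with

$$E^T(m+\xi)=\zeta F(x),\qquad m_r(Ex)_r=0,\qquad m_{j,\pm}\ge0,\quad m_*\ge0,\tag{5.4}$$

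and $\zeta(1-\varphi(x))=0$. We have $\langle m,E\bar x\rangle\ge0$ and $\langle\xi,E\bar x\rangle=\xi_*+O(\eta4^{-d})>0$. Hence $\zeta>0$ and $\varphi(x)=1$. Pairing (5.4) with $x$ gives

$$\zeta=\frac{\langle\xi,Ex\rangle}{\langle F(x),x\rangle}=\Theta(\eta/p).\tag{5.5}$$

*Step 2: the recursion.* Since $s\ge1$, we have $m_*=0$. The two rows $(Ex)_{j,\pm}$ sum to $4h_j-6y_{j-1}\ge h_j>0$, so at most one of $m_{j,\pm}$ is nonzero. Put $t_j=m_{j,+}-m_{j,-}$, so that $|t_j|=m_{j,+}+m_{j,-}$.

The $y_j$-component of (5.4) is the recursion in (5.2), with

$$c_j=\xi_{j,+}-\xi_{j,-}-\tfrac32(\xi_{j+1,+}+\xi_{j+1,-})-\tfrac12\zeta F_{y_j}(x)=\eta\big(1+O(1/p)\big).$$

Backward induction gives $|t_j|\le1.1\eta$. By Lemma 5.3 and (5.5),

$$\xi=\hat\xi+O(4^{-d}),\qquad\zeta F_{y_j}(x)=\hat\xi_*\frac{s^\circ F_{y_j}(x^\circ)}{\langle F(x^\circ),x^\circ\rangle}+O(4^{-d}).$$

This proves (5.3).

Put $\pi_j=m_{j,0}+\xi_{j,0}$ and $\pi_0=0$. The $h_j$-component of (5.4) gives $|4\pi_j-\pi_{j-1}|\le3\eta$, so $|\pi_j|\le\eta$. Therefore $m_{j,0}=\pi_j-\xi_{j,0}>0$. Thus all entries of $m$ are nonnegative and $O(\eta)$.

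*Step 3: a solution of (1.1).* Let $\omega=m+\xi-\zeta\bar w$ and $z=\zeta w+\omega\otimes\mathbf 1$. By (5.4), $E^T\omega=\zeta x/(2p)$. Lemma 5.2 then gives $G_0z=\zeta g$, and so $g^Tz=\zeta\varphi(x)=\zeta$. Hence

$$Z=\frac1\zeta\begin{pmatrix}\zeta\\-z\end{pmatrix}\begin{pmatrix}\zeta\\-z\end{pmatrix}^T\succeq0\quad\text{satisfies}\quad G(x)Z=0.$$

Set $Y=X+Z$. Then $Y_{0,i(r)}=\xi_r-z_{i(r)}=-m_r\le0$, and this entry is nonzero only if $g_{i(r)}=-\alpha$.

All entries of $Z$ are $O(p\eta)=O(p^{-4})$. So every other off-diagonal entry of $Y$ has the sign of the corresponding entry of $X^\circ$. That is also the sign of the corresponding entry $\pm\alpha$ of $G(x)$. Thus (2.2) holds, and $B^*=B(x)$.

*Step 4: all solutions.* Let $(Y',Z')$ be any solution. Write the column of $Z'$ with index $0$ as $(\zeta',-z')$, and put $m'_r=-Y'_{0,i(r)}=z'_{i(r)}-\xi_r$. Since $g_{i(r)}<\alpha$, condition (2.2) gives $m'\ge0$ and $m'_r(Ex)_r=0$.

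It also gives $G_0z'=\zeta'g$. Hence $z'=\zeta'w+\omega'\otimes\mathbf 1$ with $E^T\omega'=\zeta'x/(2p)$. So $(m',\zeta')$ satisfies (5.4). Formula (5.5) and the recursion now show that $\zeta'=\zeta$ and that the $t_j$ are unchanged. □

**Theorem 5.2** *There is an absolute constant $c_0>0$ such that the following holds for every sufficiently large $p=4^\ell$, with $n$ and $\Sigma$ as above. Let*

$$0<\nu\le n^{-5},\qquad\mu=(p-2)\nu,\qquad n^8\le N\le e^{c_0\sqrt n},\qquad C\sim W(\Sigma,N).$$

*Let $\mathcal Y^*(C)$ be the set of optimal $Y$ in (1.1). Every map $\hat Y$ on the positive semidefinite matrices with Lipschitz constant at most $e^{c_0\sqrt n}$ satisfies*

$$\Pr\big[\operatorname{dist}(\hat Y(C),\mathcal Y^*(C))\le n^{-3}\big]\le e^{-c_0\sqrt n}.$$

*In particular, fix $(\beta,\tau,\gamma)$, let $n$ be large enough in terms of them, and let $v^0$ be deterministic. With probability at least $1-e^{-c_0\sqrt n/2}$, the iterates of PSALMM satisfy*

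$$\operatorname{dist}(v^k,\mathcal V^*)>n^{-3}\quad\text{for all }1\le k\le e^{c_0\sqrt n/2}.$$

**Proof** Call an input *solved* if it belongs to the event in the theorem. Let $\theta=2\sqrt2/3<1$ and $\lambda_0=\theta^{d/2}$. Since $d=\Theta(\sqrt n)$, we may choose $c_0$ so that $N$ and the Lipschitz constant are at most $\theta^{-d/4}$. Note that $\nu\le p^{-8}$ and $n^{-3}=O(\eta/p)$.

Let $a=e_{i(d,+)}-e_{i(d,-)}$. For $0\le\lambda\le\lambda_0$, put $A_\lambda=I+\lambda e_0a^T$ and $C_\lambda=A_\lambda CA_\lambda^T$. First fix $C$ with $\|C-\Sigma\|_2\le p^{-6}/2$, so that Lemma 5.4 applies to every $C_\lambda$. We claim that

$$\big|\{\lambda\in[0,\lambda_0]:C_\lambda\text{ is solved}\}\big|=O(\theta^d).\tag{5.6}$$

*Few sign patterns occur.* Along the path, $\hat Y(C_\lambda)$ varies by $O(\theta^{d/4})$. Fix one solved input on the path, with orbit $t^*$. Every other solved input on the path has $|t_j-t_j^*|\le\eta/4$ for all $j$. So $t_j$ and $t^*_j$ can differ in sign only if $|t_j^*|\le\eta/4$.

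By (5.2), $|t^*_{j+1}|\le\eta/4$ implies $t^*_j<-\eta/2$. Thus no two such indices are consecutive, and the solved inputs have at most $2^{\lceil d/2\rceil}$ sign patterns. Here zero counts as positive.

*Each sign pattern is rare.* For a fixed pattern, unrolling (5.2) gives $t_1=\sum_{j=1}^d\pm(3/2)^{j-1}c_j$ with fixed signs. By (5.3), every $\lambda$ with this pattern satisfies

$$\Big|\hat c_d(\lambda)+\sum_{j<d}\pm(2/3)^{d-j}\hat c_j(\lambda)\Big|=O\big((2/3)^d\big).\tag{5.7}$$

The matrices $C$, $A_\lambda$ and $(C_\lambda+B(x^\circ))^{-1}$ are all $I+O(1/p)$ in spectral norm. Therefore

$$\frac{d}{d\lambda}(C_\lambda+B(x^\circ))^{-1}=-(e_0a^T+ae_0^T)+O(1/p).$$

This gives $\hat c_d'=-2+O(1/p)$ and $\hat c_j'=O(1/p)$ for $j<d$. The expression inside (5.7) thus has derivative at most $-1$ on all of $[0,\lambda_0]$. So (5.7) confines $\lambda$ to an interval of length $O((2/3)^d)$. Summing over the sign patterns proves (5.6).

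*Averaging over the sample.* For $N\ge n$, we have $\|C-\Sigma\|_2=O(\sqrt{n/N}\,\|\Sigma\|_2)$ with probability at least $1-2e^{-n}$ [17, Theorem 4.6.1]. Since $N\ge n^8$, this is at most $p^{-6}/2$.

Moreover $C_\lambda\sim W(A_\lambda\Sigma A_\lambda^T,N)$. As $\det A_\lambda=1$, the Kullback–Leibler divergence between the two underlying samples is $\frac12N\lambda^2(\Sigma^{-1})_{00}\,a^T\Sigma a=O(N\lambda^2)$. By Pinsker's inequality, the laws of $C$ and $C_\lambda$ differ by $O(\lambda\sqrt N)$ in total variation. Averaging over $\lambda\in[0,\lambda_0]$ and using (5.6), we obtain

$$\Pr[C\text{ is solved}]\le2e^{-n}+O(\theta^d/\lambda_0)+O(\lambda_0\sqrt N)=O(\theta^{d/4}).$$

After decreasing $c_0$, this proves the first assertion. The second follows from Lemma 3.1(d) and a union bound over $k$. □

Theorem 5.2 also excludes any high-probability bound $\|v^k-v^{k+1}\|\le\mathrm{poly}(n)(1-1/\mathrm{poly}(n))^k$ on these instances, because summing it would bound the distance to $\mathcal V^*$.

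For a direct comparison, take $N=n^{10}$, $\nu=N^{-1/2}$ and $v^0=0$. On the model above, PSALMM converges linearly almost surely, yet with high probability it needs exponentially many iterations to reach accuracy $n^{-3}$. After an inverse-polynomial perturbation of the trace penalty, it solves the perturbed problem to accuracy $\varepsilon$ in $\mathrm{poly}(n)\log(1/\varepsilon)$ iterations, with probability at least $1-1/n$.

## 6 Conclusions

The linear convergence observed in [19] holds almost surely when $N\ge n$, but it fails for some positive definite inputs. Sampling noise alone cannot guarantee a polynomial rate, whereas sampling noise together with a perturbed trace penalty does.

Theorem 5.2 is asymptotic, its constant $c_0$ is small, and it concerns the components $Y$ and $Z$ rather than the objective value. Its precision matrix is dense, so it says nothing about models that satisfy the identifiability conditions of [3]. We leave open whether an exponential bound holds for a fixed ratio $\mu/\nu$, and whether Theorem 4.1 extends to $N<n$.
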